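\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\uy}{\underline{y}}
\newcommand{\eqd}{\stackrel{d}{=}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Sukhatme--R\'enyi Decomposition of Maxima Does Not Characterize Exponential Mixtures among Exchangeable Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an i.i.d.\ sample whose density is entire and positive at the origin, the Sukhatme--R\'enyi decomposition of the maximum for one sample size implies exponentiality. We show that independence cannot be weakened to exchangeability, even if the decomposition is required for every sample size. We construct an infinite exchangeable sequence which satisfies all these identities and whose directing distribution is almost surely not exponential. Its conditional mean is finite but heavy-tailed, and there is no example whose conditional mean has all exponential moments. We also consider the random shift equations of Yanev and Chakraborty, imposed for all shifts and for a given set of sample sizes. Among positive exchangeable sequences with finite conditional mean, they characterize the mixtures of exponential samples if and only if that set is infinite.

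\medskip\noindent
{\it Keywords:} characterization, exponential distribution, exchangeability, maxima, random shifts

\noindent
{\it MSC:} 62E10, 62G30, 60G09
\end{abstract}

\section{Introduction and Main Results}

Equations in distribution between a maximum and a randomly shifted maximum are a rich source of characterizations of the exponential law. Write $X_{n:n}=\max(X_1,\ldots,X_n)$. An exponential sample satisfies
\begin{equation}\label{shift}
X_{n-s:n-s}+\sum_{j=n-s+1}^n\frac{X_j}{j}\eqd X_{n:n},\qquad 1\le s\le n-1 .
\end{equation}
The case $s=n-1$ is the Sukhatme--R\'enyi decomposition
\begin{equation}\label{SR}
S_n:=X_1+\frac12X_2+\ldots+\frac1nX_n\eqd X_{n:n}.
\end{equation}
Yanev and Chakraborty (2016) proved that any one of the equations (\ref{shift}) forces a positive i.i.d.\ sample to be exponential, provided its density $f$ is entire and $f(0)>0$. This extended results of Arnold and Villase\~nor (2013) for $n=2$ and of Chakraborty and Yanev (2013) for $s=1$. If (\ref{SR}) is assumed for every $n$, analyticity is not needed (cf.\ Arnold and Villase\~nor, 2013). Milo\v{s}evi\'c and Obradovi\'c (2016) obtained the characterization by (\ref{SR}) independently. They, and more recently Aleksi\'c et al.\ (2026), also treated other order statistics.

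These results concern independent observations, and we ask how much of them survives under conditional independence. Below, an {\it exchangeable sequence} is an infinite exchangeable sequence $X_1,X_2,\ldots$ of positive random variables. By de Finetti's theorem it is i.i.d.\ given a random cdf $F$, the directing distribution. Let $\mu=\int x\,dF(x)$ be the conditional mean. The sequence is {\it mixed exponential} if $F$ is a.s.\ exponential. Mixed exponential sequences satisfy all the equations (\ref{shift}).

There is reason to expect a converse. Newman (2026, Theorem~1.21) showed that an exchangeable sequence is mixed exponential as soon as the density of $(X_1,X_2,X_3)$ is a continuous function of $x_1+x_2+x_3$. Our main result shows that the identities (\ref{SR}), taken all together, do not have this effect.

\medskip
{\bf Theorem 1.} There is an exchangeable sequence such that (\ref{SR}) holds for every $n\ge1$, while almost surely $\mu<\infty$ and $F$ is not exponential.

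\medskip
In our example $\E\mu^\theta=\infty$ for every $\theta>0$. The next theorem shows that no example can have a very light tail. In particular, $\mu$ cannot be bounded.

\medskip
{\bf Theorem 2.} If an exchangeable sequence satisfies (\ref{SR}) for every $n$, and $\E e^{\theta\mu}<\infty$ for every $\theta>0$, then it is mixed exponential.

\medskip
For i.i.d.\ sequences, (\ref{SR}) for all $n$ is equivalent to (\ref{shift}) for all $n$ and $s$. For exchangeable sequences the second parameter $s$ makes a difference.

\medskip
{\bf Theorem 3.} Let $\mathcal N$ be a set of integers $n\ge2$.

(i) If $\mathcal N$ is finite, there is an exchangeable sequence satisfying (\ref{shift}) for all $n\in\mathcal N$ and all $s$, such that almost surely $\mu<\infty$, $F$ has an entire density with $f(0)>0$, and $F$ is not exponential.

(ii) If $\mathcal N$ is infinite, every exchangeable sequence with $\mu<\infty$ a.s.\ which satisfies (\ref{shift}) for all $n\in\mathcal N$ and all $s$ is mixed exponential.

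\medskip
The closest earlier example known to us is that of Evans and Zhou (1999), who showed that the laws of the partial sums do not determine a real exchangeable sequence. Our construction borrows two classical devices. One is smoothing by a law whose characteristic function has compact support (cf.\ Feller, 1971, Section~XV.2). The other, familiar from Nash (1954), is to produce a prescribed correction as the mean square of a rapid oscillation.

Section~2 contains the statements of four lemmas. The proof of Theorem~1 is outlined in Section~3 and carried out in Section~4. The lemmas are proved in Section~5, and Theorems~2 and~3 in Section~6.

\section{Preliminaries}

The first lemma will let us pass from equalities of logarithmic moments to equalities in distribution, by means of a random scale $e^T$. Real Banach spaces are complexified when needed.

\medskip
{\bf Lemma 1.} Let $A_\alpha(z)=\sum_{k\ge0}A_{\alpha,k}z^k$, $\alpha\in I$, be power series with coefficients in a real Banach space, with $\|A_{\alpha,k}\|\le M^{k+1}$. Suppose that each $b$ with $\|b\|\le1$ is within distance $1/2$ of a finite sum $\sum c_\alpha A_\alpha(0)$ with $c_\alpha\ge0$ and $\sum c_\alpha\le M$. Then for all small $\varepsilon>0$ there is a random pair $(\iota,T)\in I\times\mathbb R$, with $\iota$ countably valued, such that the functions $\pi_\alpha(\tau):=\E[e^{i\tau T};\iota=\alpha]$ vanish for $|\tau|>\varepsilon$ and
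\[
\sum_\alpha\pi_\alpha(\tau)A_\alpha(i\tau)=0\qquad\mbox{for }|\tau|\le\varepsilon .
\]

Let $Y_1,Y_2,\ldots$ be i.i.d.\ standard exponential. Then $\E e^{-tY_{n:n}}=\prod_{j\le n}(1+t/j)^{-1}=\Phi(n,t)$, where
\begin{equation}\label{Phi}
\Phi(w,t):=\frac{\Gamma(1+w)\Gamma(1+t)}{\Gamma(1+w+t)}=\prod_{j\ge1}\frac{j(j+w+t)}{(j+t)(j+w)} .
\end{equation}
By uniqueness in the Hausdorff moment problem, the numbers $\E b(Y_{n:n})$, $n\ge1$, determine a function $b$ with $\E|b(Y_1)|<\infty$ almost everywhere.

Put $\uy=\min(y,1)$. For $h\in C^2(0,\infty)$, and for $\chi$ analytic in $\Re p>-1/2$, define
\[
\|h\|_\beta:=\sup_{y>0}\frac{|h|+y|h'|+\uy^2|h''|}{\uy^\beta},\qquad
[\chi]_\beta:=\sup_{p\ne0}\frac{|\chi(p)|}{\min(|p|,|p|^{-\beta})}\left(\frac{1+\Re p}{1+|p|}\right)^{16\beta}.
\]
Note that $\|gh\|_{\beta+\gamma}\le2\|g\|_\beta\|h\|_\gamma$ and $[\chi^2]_{1/2}\le[\chi]_{1/4}^2$. Let $\B$ be the Banach space of real functions with $\|b\|_{1/2}<\infty$, and let $\B_0=\{b\in\B:\E b(Y_1)=0\}$.

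The letter $C$ denotes absolute constants, and $\eta\le1/4$ is a sufficiently small positive absolute constant. If $h$ is real and $\|h\|_{1/4}\le\eta$, then $q_h(y):=ye^{h(y)}$ is increasing. Since $h(0+)=0$, the variable $q_h(Y_1)$ is exponential only when $h=0$. Set
\[
\chi_h(p):=(1+p)\int_0^\infty e^{-y-pq_h(y)}dy-1,\qquad
J_kf(p):=(1+p)\int_0^\infty f(y)e^{-y}(y\partial_y)^ke^{-py}\,dy .
\]

{\bf Lemma 2.} Let $\beta\in\{1/4,1/2\}$.

(i) For $k=1,2$ we have $[J_kf]_\beta\le C\|f\|_\beta$. For $\omega\ge1$ and real $\theta$,
\[
[J_1(f\cos(\omega\log y+\theta))]_{1/4}\le C\|f\|_{1/4}/\omega .
\]

(ii) If $h$ is real, $\|h\|_{1/4}\le\eta$ and $|h|\le a\uy^{1/4}$, then $\sup|\chi_h|\le C\eta$ and
\[
[\chi_h-J_1h]_\beta\le Ca^2,\qquad [\chi_h-J_1h-\tfrac12J_2(h^2)]_{1/2}\le Ca^3 .
\]

A {\it profile} is a random real function $h$, independent of $(Y_j)$, which takes finitely many values, each with $0<\|h\|_{1/4}\le\eta$, and which has $\|\E h\|_{1/2}\le1$. A profile defines the exchangeable sequence $X_j=q_h(Y_j)$. The next lemma expresses the moments of all the sums $S_n$ of this sequence through a single function of the maximum.

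\medskip
{\bf Lemma 3.} (i) There is a linear map $L$ with $\|L\chi\|_{1/2}\le C[\chi]_{1/2}$ and
\begin{equation}\label{L}
\E (L\chi)(Y_{n:n})=-\int_0^\infty\Phi(n,t)\sum_{j=1}^n\chi(t/j)\,\frac{dt}{t},\qquad n\ge1 .
\end{equation}
(ii) For each profile $h$ there is an analytic map $z\mapsto\sigma_z$ from $|z|<1/8$ to the complexification of $\B$, real for real $z$, with $\|\sigma_z\|_{1/2}\le C$ and
\begin{gather}
z\,\E[Y_{n:n}^z\sigma_z(Y_{n:n})]=\E S_n^z-\E Y_{n:n}^z,\qquad n\ge1,\label{sigma}\\
\|\sigma_0-L\E\chi_h\|_{1/2}\le C\,\E\big([\chi_h]_{1/4}^2\big).\label{lin}
\end{gather}

Thus $K:=LJ_1$ is a bounded operator on $\B$. By (\ref{L}) with $n=1$, we have $h-Kh\in\B_0$ for all $h\in\B$. Define
\[
Vb(y):=\int_0^\infty b(y+x)e^{-x}dx .
\]
For $b\in\B_0$ we also have $Vb(y)=-e^y\int_0^yb(x)e^{-x}dx$, and therefore
\begin{equation}\label{V}
|Vb(y)|\le2\|b\|_{1/2}\,\uy^{3/2}.
\end{equation}
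Oscillations will change $Vb$ in one direction only. The last lemma supplies the opposite direction.

\medskip
{\bf Lemma 4.} There is $h_*\in\B$ such that $V(h_*-Kh_*)(y)\ge3\uy^{3/2}$ for all $y>0$.

\section{Outline of the Main Steps in the Proof of Theorem 1}

{\bf Step 1:} For a profile $h$ define
\[
D_h(z):=\E\,\frac{e^{zh}-1}{z}-\sigma_z .
\]
Show that $D_h$ is analytic in $|z|<1/8$, that $\|D_h(z)\|_{1/2}\le C$, and that the sequence $X_j=q_h(Y_j)$ satisfies
\begin{equation}\label{D}
\E X_{n:n}^z-\E S_n^z=z\,\E[Y_{n:n}^zD_h(z)(Y_{n:n})],\qquad n\ge1 .
\end{equation}

\noindent{\bf Step 2:} Find an absolute constant $a>0$ such that, for every $b\in\B_0$ with $\|b\|_{1/2}\le1$, some profile satisfies
\begin{equation}\label{approx}
\|a^{-2}D_h(0)-b\|_{1/2}\le1/2 .
\end{equation}

\noindent{\bf Step 3:} Using Lemma~1, mix profiles and scales so that $\log X_{n:n}$ and $\log S_n$ have the same characteristic function for every $n$.

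\section{Proofs of the Steps in Section 3}

\subsection{Proof of Step 1}
The first term of $D_h(z)$ equals $\E h+\sum_{k\ge2}z^{k-1}\E h^k/k!$. Here $\|\E h\|_{1/2}\le1$, and $\|h^k\|_{1/2}\le(2\eta)^k$ for $k\ge2$. Together with Lemma~3(ii), this gives analyticity and the bound. Since $q_h$ is increasing, $X_{n:n}=q_h(Y_{n:n})$, and (\ref{D}) follows from (\ref{sigma}). As $X_{1:1}=S_1$, we obtain in particular
\begin{equation}\label{one}
\E[Y_1^zD_h(z)(Y_1)]=0,\qquad |z|<1/8 .
\end{equation}

\subsection{Proof of Step 2}
Put
\[
g:=h_*-Kh_*-b\in\B_0,\qquad W:=Vg,\qquad f:=2\sqrt{W/y}.
\]
By Lemma~4 and (\ref{V}), $\uy^{3/2}\le W\le C\uy^{3/2}$. Moreover $y|W'|+\uy^2|W''|\le CW$. For $y\le1$ this follows from $W'=W-g$, and for $y\ge1$ from $W'=V(g')$ and $W''=V(g'')$. Hence $\|f\|_{1/4}\le C$. Since $(f^2ye^{-y})'=-4ge^{-y}$, integration by parts gives
\begin{equation}\label{cancel}
J_2(f^2)=4J_1g .
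\end{equation}

Let $\Theta$ be uniform on $\{0,\pi/2,\pi,3\pi/2\}$. For $\omega\ge1$ and $0<a<1$ set
\[
h(y):=a^2(h_*-g)(y)+af(y)\cos(\omega\log y+\Theta).
\]
Then $\|h\|_{1/4}\le Ca\omega^2$, $|h|\le Ca\uy^{1/4}$, and
\[
\E h=a^2(h_*-g),\qquad \E h^2=\tfrac12a^2f^2+a^4(h_*-g)^2 .
\]
No value of $h$ is the zero function, because near the origin $f\ge2y^{1/4}$ while $h_*-g=O(y^{1/2})$. So $h$ is a profile when $a\omega^2$ is small. Lemma~2 and (\ref{cancel}) yield
\[
[\E\chi_h-a^2J_1h_*]_{1/2}\le Ca^3,\qquad [\chi_h]_{1/4}\le C(a/\omega+a^2).
\]
By (\ref{lin}), $\|\sigma_0-a^2Kh_*\|_{1/2}\le Ca^2(a+\omega^{-2})$. Now $D_h(0)=\E h-\sigma_0$ and $h_*-g-Kh_*=b$, so
\[
\|a^{-2}D_h(0)-b\|_{1/2}\le C(a+\omega^{-2}).
\]
We take first $\omega$ large and then $a$ small, both independent of $b$, and obtain (\ref{approx}).

\subsection{Proof of Step 3}
Fix $b_0\in\B$ with $\E b_0(Y_1)=1$. Let $I$ be the set of laws of profiles, and for $\alpha\in I$ put
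\[
A_\alpha(z):=D_\alpha(z)-\E[D_\alpha(z)(Y_1)]\,b_0 .
\]
The Taylor coefficients of $A_\alpha$ lie in $\B_0$. By Step~1 and Cauchy's estimates, they obey the bound required in Lemma~1. By (\ref{one}), $A_\alpha(0)=D_\alpha(0)$, so Step~2 verifies the other hypothesis of that lemma in the space $\B_0$. Take $(\iota,T)$ from Lemma~1, with $\varepsilon<1/8$ so small that $\E[Y_1^{i\tau}b_0(Y_1)]\ne0$ for $|\tau|\le\varepsilon$.

Given $(\iota,T)$, draw $h$ from the law $\iota$. With $(Y_j)$ independent of $(\iota,T,h)$, define
\[
X_j:=e^Tq_h(Y_j),\qquad j\ge1 .
\]
Given $(T,h)$, these variables are i.i.d.\ and not exponential, and $e^{T-\eta}\le\mu\le e^{T+\eta}$. Conditioning on $(\iota,T)$ shows that $\E X_{n:n}^{i\tau}=\E S_n^{i\tau}=0$ for $|\tau|>\varepsilon$. For $|\tau|\le\varepsilon$, (\ref{D}) gives
\[
\E X_{n:n}^{i\tau}-\E S_n^{i\tau}=i\tau\,\E[Y_{n:n}^{i\tau}\Delta_\tau(Y_{n:n})],\qquad
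\Delta_\tau:=\sum_\alpha\pi_\alpha(\tau)D_\alpha(i\tau).
\]
By Lemma~1, $\Delta_\tau$ is a multiple of $b_0$. By (\ref{one}) and the choice of $\varepsilon$, this multiple is zero. Thus $\log X_{n:n}\eqd\log S_n$ for every $n$, which proves Theorem~1.

\section{Proofs of Lemmas 1--4}

{\bf Proof of Lemma 1.} For $\nu\in\ell^1(I)$ put $P_k\nu=\sum_\alpha\nu(\alpha)A_{\alpha,k}$. Applying the hypothesis to successive remainders, we can write every $b$ as $P_0\nu$ with $\nu\ge0$ and $\|\nu\|\le2M\|b\|$.

Let $\lambda\ge0$ be in $\ell^1(I)$. Adding to $\lambda$ a solution of $P_0\nu=-P_0\lambda$ gives $\nu_0\ge\lambda$ with $P_0\nu_0=0$. We then find $\nu_1,\nu_2,\ldots\ge0$ recursively, so that
\begin{equation}\label{rec}
\sum_{l=0}^kP_l\nu_{k-l}=0,\qquad k\ge0 .
\end{equation}
By induction $\|\nu_k\|\le M_1^{k+1}\|\lambda\|$, where $M_1$ depends only on $M$. For small $\varepsilon$, the element $\lambda'=\sum_{k\ge1}\varepsilon^k\nu_k$ has norm at most $\|\lambda\|/2$. Start with any $\lambda\ne0$, repeat the construction for $\lambda',\lambda'',\ldots$, and add the results. After normalization we have a solution of (\ref{rec}) with
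\[
\|\nu_0\|=1,\qquad \|\nu_k\|\le2M_1^{k+1},\qquad \nu_k\ge0,\qquad \nu_0\ge\sum_{k\ge1}\varepsilon^k\nu_k .
\]

The function $\rho_0(x)=(\cosh1-\cos x)/(1+x^2)$ is entire, and on the real line it is comparable with $1/(1+x^2)$. It satisfies $|\rho_0(x+\zeta)|\le Ce^{2|\zeta|}\rho_0(x)$ for real $x$ and complex $\zeta$. Cauchy's estimate on a circle of radius $k$ gives $|\rho_0^{(k)}|\le Ce^{2k}\rho_0$. Dilating and normalizing, we get a probability density $\rho$ with $|\rho^{(k)}|\le\varepsilon^k\rho$ for all $k\ge1$. Its characteristic function satisfies $|\tau^k\hat\rho(\tau)|\le\varepsilon^k$ for all $k$, so it vanishes for $|\tau|>\varepsilon$.

The formula
\[
\mathrm P(\iota=\alpha,\ T\in dx)=\sum_{k\ge0}(-1)^k\nu_k(\alpha)\rho^{(k)}(x)\,dx
\]
now defines a non-negative measure of mass one. We have $\pi_\alpha(\tau)=\hat\rho(\tau)\sum_k(i\tau)^k\nu_k(\alpha)$ for $|\tau|\le\varepsilon$, and $\pi_\alpha(\tau)=0$ otherwise. The claim follows by multiplying the power series and using (\ref{rec}).

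\medskip
{\bf Proof of Lemma 2.} For $\Re p>-1/2$, $2/3\le\lambda\le3/2$ and $1\le k\le3$,
\[
e^{-y}|(y\partial_y)^ke^{-p\lambda y}|\le Ce^{-(1+\Re p)y/4}\sum_{l=1}^k(|p|y)^l .
\]
Also, for $1\le l\le3$,
\begin{equation}\label{basic}
|1+p|\int_0^\infty(|p|y)^ly^\beta e^{-(1+\Re p)y/4}dy\le C\min(|p|,|p|^{-\beta})\left(\frac{1+|p|}{1+\Re p}\right)^{l+\beta+1}.
\end{equation}
These two inequalities bound $J_kf$. Applied to the remainders in Taylor's formula for $\exp(-pye^h)$ as a function of $h$, they also give the two expansions in (ii).

Integration by parts shows that
\[
J_1(f\cos(\omega\log y+\theta))=\frac{p(1+p)}{\omega}\int_0^\infty\big(yf'+2f-(1+p)yf\big)\,ye^{-(1+p)y}\sin(\omega\log y+\theta)\,dy .
\]
We estimate this as in (\ref{basic}) with $l=1$ and $\beta=1/4$. The factor $(1+p)y$ raises the last exponent to $13/4$, which is less than $4$. This proves (i).

Finally, let $q=q_h$. Since $q'(0+)=1$, another integration by parts gives
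\[
\chi_h(p)=\int_0^\infty\Big(1-\frac1{q'}-\frac{q''}{q'^2}\Big)e^{-y-pq}\,dy .
\]
The bracket is at most $C\eta(y^{-3/4}+y)$ in modulus, and $|e^{-y-pq}|\le e^{-y/4}$. Hence $|\chi_h|\le C\eta$.

\medskip
{\bf Proof of Lemma 3.} We continue $\E e^{-tS_n}$ to complex values $w$ of the sample size and then invert a Laplace transform in $w$. For $\chi$ with $\chi(0)=0$, put
\[
\Sigma_\chi(w,t):=\sum_{j\ge1}\Big(\chi\Big(\frac tj\Big)-\chi\Big(\frac t{j+w}\Big)\Big).
\]
Then $\Sigma_\chi(0,t)=0$ and $\Sigma_\chi(n,t)=\sum_{j\le n}\chi(t/j)$. Let $\psi=\log(1+\chi_h)$, so that $|\psi|\le2|\chi_h|\le C\eta$ and $|\psi-\chi_h|\le|\chi_h|^2$. We have $\E e^{-tS_n}=\Phi(n,t)\,\E e^{\Sigma_\psi(n,t)}$ and
\begin{equation}\label{split}
\E e^{\Sigma_\psi}-1=\Sigma_{\E\chi_h}+\Sigma_{\E(\psi-\chi_h)}+\E(e^{\Sigma_\psi}-1-\Sigma_\psi).
\end{equation}
Accordingly, we consider two types of function $G(w,t)$, each with a size $\delta$:
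\[
G=\Sigma_\chi,\quad\delta=[\chi]_{1/2};\qquad\qquad G=e^{\Sigma_\psi}-1-\Sigma_\psi,\quad\delta=[\psi]_{1/4}^2 .
\]
We claim that in both cases there are functions $R_t(y)$ with $\E R_t(Y_{n:n})=\Phi(n,t)G(n,t)$ for $n\ge1$, and
\begin{equation}\label{R}
|R_t|+y|R_t'|+\uy^2|R_t''|\le C\delta\,\uy^{1/2}\min\big(ty,(ty)^{-1}\big)^{1/4}.
\end{equation}
Granting this, the function
\begin{equation}\label{int}
y\mapsto-\frac1{\Gamma(1-z)}\int_0^\infty(ty)^{-z}R_t(y)\,\frac{dt}t
\end{equation}
has $\|\cdot\|_{1/2}$-norm at most $C\delta$ and is analytic in $|z|<1/8$. For $G=\Sigma_\chi$ and $z=0$ it defines $L\chi$. Adding the functions (\ref{int}) that correspond to the terms of (\ref{split}) defines $\sigma_z$. The last two terms have size at most $C\E([\chi_h]_{1/4}^2)$, which gives (\ref{lin}). By Lemma~2 and the definition of a profile, all three sizes are at most $C$. Equation (\ref{sigma}) follows from
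\[
x^z-y^z=\frac z{\Gamma(1-z)}\int_0^\infty(e^{-ty}-e^{-tx})t^{-z-1}dt .
\]
Uniqueness of moments shows that $\sigma_z$ is real for real $z$.

It remains to prove the claim. The map $v(y)=-\log(1-e^{-y})$ sends $Y_{n:n}$ to an exponential variable of rate $n$. We therefore take $R_t(y)=r(v(y))$, where
\begin{equation}\label{inv}
r(v)=\frac1{2\pi i}\int e^{wv}\Phi(w,t)G(w,t)\,\frac{dw}w
\end{equation}
along a contour specified below. There is no pole at $w=0$. For $y\le1$ we have $e^{-v}\asymp y$ and $y|v'|,\,y^2|v''|\le1$. For $y\ge1$ we have $v\asymp e^{-y}$ and $|v'|,|v''|\le Cv$.

\smallskip
(a) Let $t\ge400$ and $\Re w\ge-3/4$. Then $\Re(j+w)\ge1/4$ and $|j+w|\ge(j+|w|)/C$. With $\kappa(x)=\chi(t/x)$, for every $k\ge1$,
\begin{equation}\label{tel}
\Sigma_\chi=\sum_{j<k}\big(\kappa(j)-\kappa(j+w)\big)+w\kappa(k)+\sum_{j\ge k}\big\{\kappa(j)-\kappa(j+w)+w(\kappa(j+1)-\kappa(j))\big\}.
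\end{equation}
Take $k=\lceil4(1+|w|)\rceil$. By Taylor's formula and Cauchy's estimate, the term in braces has modulus at most $Ck^2j^{-2}\sup_{|x-j|\le j/2}|\kappa(x)|$.

For $\Re x>0$ and $\beta\in\{1/4,1/2\}$ we have $|\chi(t/x)|\le[\chi]_\beta(|x|/t)^\beta(|x|/\Re x)^8$. By Schwarz's lemma, $|\psi(t/x)|\le C\eta\min(1,t/|x|)$. Inserting these bounds in (\ref{tel}) gives
\begin{equation}\label{Sig}
|\Sigma_\chi|\le C[\chi]_\beta\,t^{-\beta}(1+|w|)^{10},\qquad
|\Sigma_\psi|\le C\eta(1+\Lambda),\qquad \Lambda:=\sum_{j\le|w|}\min(1,t/j).
\end{equation}
Since $|e^x-1-x|\le|x|^2e^{|x|}$ and $\eta$ is small, both types of $G$ satisfy
\[
|G|\le C\delta\,t^{-1/2}(1+|w|)^{20}e^{\Lambda/16}.
\]

Let $w=c+i\xi$ with $c\in\{-3/4,-1/4\}$. By (\ref{Phi}),
\[
\left|\frac{\Phi(w,t)}{\Phi(c,t)}\right|^2=\prod_{j\ge1}\frac{1+\xi^2/(j+c+t)^2}{1+\xi^2/(j+c)^2}.
\]
All factors are at most $1$, and those with $j\le|\xi|$ are at most $1-\frac14\min(1,t/j)$. Hence $|\Phi(w,t)|\le Ct^{-c}e^{-\Lambda/8}$. As $\Lambda\ge400\log(1+|w|)-C$, we get
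\begin{equation}\label{line}
|\Phi G|\le C\delta\,t^{-1/2-c}(1+|w|)^{-5}\qquad\mbox{on }\Re w=c .
\end{equation}
For fixed $t$ we also have $\Phi G=O(|w|^{-5})$ in the whole half-plane, because $\Phi=O(|w|^{-t})$ and $e^{\Lambda}=O(|w|^t)$.

Thus (\ref{inv}), taken on either line, defines the same function $r\in C^2(\mathbb R)$. It vanishes for $v\le0$, has Laplace transform $\Phi G/w$, and satisfies
\[
|r|+|r'|+|r''|\le C\delta\,t^{-1/2-c}e^{cv}.
\]
For $y\le1$ the right-hand side is at most $C\delta y^{1/2}(ty)^{-c-1/2}$, and the two values of $c$ give (\ref{R}). For $y\ge1$ we use $c=-1/4$ and $r(0)=0$. The left-hand side of (\ref{R}) is then at most $C\delta t^{-1/4}ye^{-y}$, which is enough.

\smallskip
(b) Let $t<400$, and let $w$ lie in the wedge $\Re w\ge-3/4-|\Im w|/80$. Again $|j+w|\ge(j+|w|)/C$. If $\Re(j+w)<0$, then $|\Im w|>20$ and $\Re(t/(j+w))\ge-t/(80|\Im w|)\ge-1/4$. So the points $t/(j+w)$ stay in a fixed compact subset of $\Re p>-1/2$. On this set $|\chi'|\le C[\chi]_\beta$ and $|\psi'|\le C\eta$.

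Put $\ell=t\log(1+|w|)$. Differentiating termwise and then integrating from $0$ to $w$, we find
\[
|\partial_w\Sigma_\chi|\le\frac{C[\chi]_\beta\,t}{1+|w|},\qquad|\Sigma_\chi|\le C[\chi]_\beta\,\ell,\qquad|\Sigma_\psi|\le C\eta\ell .
\]
Stirling's formula gives $|\Phi|\le Ce^{-\ell}$, and (\ref{Phi}) gives $|\partial_w\log\Phi|\le Ct/(1+|w|)$. Hence, for both types of $G$,
\begin{equation}\label{wedge}
|\Phi G|\le C\delta\,\ell e^{-\ell/2},\qquad|w\,\partial_w(\Phi G)|\le C\delta\,te^{-\ell/2}.
\end{equation}
Take (\ref{inv}) along the boundary of the wedge. By Fubini's theorem and the residue at $w=n$, we have $\int_0^\infty ne^{-nv}r(v)dv=\Phi(n,t)G(n,t)$.

For $y\le1$, $v$ is bounded away from zero. So $|r|+|r'|+|r''|\le C\delta te^{-3v/4}\le C\delta ty^{3/4}$, which implies (\ref{R}).

For $y\ge1$, move the contour to $w=\zeta/v$, where $\zeta=1+i\xi-|\xi|/80$, $\xi\in\mathbb R$. There $ty/C\le\ell\le Cty\log(2+|\zeta|)$, and
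\[
v^kr^{(k)}(v)=\frac1{2\pi i}\int e^\zeta\zeta^{k-1}(\Phi G)(\zeta/v,t)\,d\zeta,\qquad k=0,2 .
\]
The first bound in (\ref{wedge}) gives $|r|+v^2|r''|\le C\delta\,tye^{-ty/C}$. Differentiating the formula with $k=0$ in $v$ and using the second bound gives $v|r'|\le C\delta\,te^{-ty/C}$. Again (\ref{R}) follows, and the claim is proved.

\medskip
{\bf Proof of Lemma 4.} We combine two functions. The second is needed only near the origin.

\smallskip
(a) Let $h_1(y)=1-(1-e^{-y})/y$ and $b_1=h_1-Kh_1$. Direct integration gives
\[
J_1h_1(p)=\frac p{2+p}-\frac p{1+p},\qquad
\E\,\frac{1-e^{-Y_{n:n}}}{Y_{n:n}}=\int_0^\infty\frac{n\,\Phi(n,t)}{n+1+t}\,dt .
\]
Also $\int_0^\infty\Phi(n,t)\sum_{j\le n}(j+t)^{-1}dt=1$, since the integrand is $-\partial_t\Phi$. So (\ref{L}) yields
\begin{equation}\label{b1}
\E b_1(Y_{n:n})=\int_0^\infty\Phi(n,t)\Big(\sum_{j=1}^n\frac1{2j+t}-\frac n{n+1+t}\Big)dt .
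\end{equation}
The sum contributes at least $1/2$, and the contribution of the other term tends to zero as $n\to\infty$. Now $b_1$ and $yb_1'$ are bounded, and $Y_{n:n}/\log n\to1$ in probability. Hence $b_1$, and with it $Vb_1$, has lower limit at least $1/2$ at infinity.

Next we show that $Vb_1>0$ everywhere. Put $u=1-e^{-y}$. After an integration by parts, (\ref{b1}) becomes, for $n\ge2$,
\begin{equation}\label{mom}
\int_0^1u^{n-2}e^{-y}Vb_1(y)\,du=\int_0^\infty\Phi(n+1,t)\frac{Q_t(n)}{n^2-1}\,dt ,
\end{equation}
where, with $\theta_k=k+t/2$,
\[
Q_t(n)=\frac{n+1+t}n\sum_{j=1}^n\frac1{2j+t}-1=\sum_{k\ge1}\frac{n+1+t}{2\theta_k(n+\theta_k)}-1 .
\]
The last expression makes sense for real $n\ge-1$, and it telescopes to zero at $n=\pm1$. Its second divided difference at the points $-1,1,n$ is therefore
\[
\frac{Q_t(n)}{n^2-1}=\sum_{k\ge1}\frac{c_k}{n+\theta_k},\qquad c_k=\frac{1+t-\theta_k}{2\theta_k(\theta_k^2-1)} .
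\]
Multiplying by $n$ and letting $n\to\infty$ shows that $\sum c_k=0$. Consequently,
\[
\frac{Q_t(n)}{n^2-1}=\int_0^1u^{n-1}\gamma_t(u)\,du,\qquad\gamma_t(u):=\sum_{k\ge1}c_k(u^{\theta_k}-u^{1+t}).
\]
In each term both factors have the sign of $1+t-\theta_k$. Thus $\gamma_t(u)$ is positive, and it is jointly continuous, for $t>0$ and $0<u<1$. Moreover $\Phi(n+1,t)=t\int_0^1x^{n+1}(1-x)^{t-1}dx$. By (\ref{mom}) and uniqueness of moments,
\[
e^{-y}Vb_1(y)=u\int_0^\infty\!\!\int_u^1\gamma_t(u/x)\,tx(1-x)^{t-1}\,dx\,dt\qquad\mbox{a.e.}
\]
The right-hand side is locally bounded away from zero, and $Vb_1$ is continuous. So $Vb_1$ is bounded away from zero on every half-line $[y_0,\infty)$ with $y_0>0$.

\smallskip
(b) Let $h_2(y)=\sqrt y\,e^{-y}$ and $b_2=h_2-Kh_2$. Here $\chi:=J_1h_2=-\Gamma(5/2)\,p(1+p)(2+p)^{-5/2}$. By (\ref{tel}) with $k=1$ and dominated convergence, $\sqrt t\,\Sigma_\chi(w,t)\to-\Gamma(5/2)\,\Xi(w)$ as $t\to\infty$, where
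\[
\Xi(w):=w+\sum_{j\ge1}\Big\{\sqrt j-\sqrt{j+w}+w\big(\sqrt{j+1}-\sqrt j\big)\Big\}.
\]
This function is analytic, and by (\ref{Sig}) it has polynomial growth in $\Re w\ge-3/4$. Also $t^w\Phi(w,t)\to\Gamma(1+w)$. So (\ref{inv}) and (\ref{line}) give, for fixed $\tau>0$ and $y\to0$,
\[
y^{-1/2}R_{\tau/y}(y)\to-\frac{\Gamma(5/2)}{2\pi i}\int\tau^{-w-1/2}\Gamma(w)\Xi(w)\,dw .
\]
The line of integration may be moved to $\Re w=-1/2$. By (\ref{R}), we may integrate this limit against $d\tau/\tau$. Fourier inversion then gives
\[
\lim_{y\to0}y^{-1/2}Kh_2(y)=\Gamma(5/2)\Gamma(-1/2)\,\Xi(-1/2)=-\frac{3\pi}2\,\Xi(-1/2).
\]
At $w=-1/2$, the $j$th term in braces is the error made in extrapolating $\sqrt x$ linearly from $j$ and $j+1$ to $j-1/2$. It equals $3/2-\sqrt2$ for $j=1$, and it is always at most $\frac3{32}(j-1/2)^{-3/2}$. By convexity of $x^{-3/2}$,
\[
\Xi(-1/2)\le-\frac12+\frac32-\sqrt2+\frac3{32}\int_1^\infty x^{-3/2}dx<-0.22 .
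\]
The limit above therefore exceeds $1$. Hence $b_2(y)\sim-c\sqrt y$ and $Vb_2(y)\sim\frac23cy^{3/2}$ as $y\to0$, for some $c>0$.

Since $Vb_2$ is bounded, (a) and (b) show that $V(b_1+\lambda b_2)/\uy^{3/2}$ is bounded away from zero for small $\lambda>0$. We take for $h_*$ a large multiple of $h_1+\lambda h_2$.

\section{Proofs of Theorem 2 and Theorem 3}

Write $H_n=\sum_{j\le n}1/j$. The two positive results use the following lemma.

\medskip
{\bf Lemma 5.} Let an exchangeable sequence have $\E X_1^2<\infty$ and $\E e^{\theta\mu}<\infty$ for all $\theta>0$. If $\E X_{n:n}^k=\E S_n^k$ for $k=1,2$ and all $n$, then the sequence is mixed exponential.

\smallskip
{\bf Proof.} Let $q(y)=F^{-1}(1-e^{-y})$, and take $(Y_j)$ independent of $F$. Then $X_{n:n}\eqd q(Y_{n:n})$. The function $g(y)=-\int_0^y\log(1-e^{-x})dx$ satisfies
\[
\E g(Y_{n:n})=-\int_0^1\frac{1-u^n}{1-u}\log u\,du=\sum_{j\le n}j^{-2}.
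\]
With $\delta=\E X_1^2-2\E\mu^2$, it follows that $\E S_n^2=\E\mu^2\,\E Y_{n:n}^2+\delta\,\E g(Y_{n:n})$. Also $\E S_n=\E\mu\,\E Y_{n:n}$. By uniqueness of moments,
\[
\E q(y)=y\,\E\mu,\qquad\E q(y)^2=y^2\E\mu^2+\delta g(y)\qquad\mbox{for a.e. }y .
\]
Markov's inequality gives $q(y)\le e^y\mu$. Split the second expectation according to whether $\mu\le\varepsilon\log(1/y)$. For every $\varepsilon>0$, the exponential moments of $\mu$ yield
\[
\E q(y)^2\le e\varepsilon\,y\log(1/y)\,\E\mu+O(y),\qquad y\to0 .
\]
Since $g(y)\sim y\log(1/y)$, this forces $\delta=0$. Therefore
\[
\E\int_0^\infty\frac{(q(y)-\mu y)^2}{y}\,e^{-y}dy=2\E\mu^2-2\E\Big[\mu\int_0^\infty q(y)e^{-y}dy\Big]=0,
\]
and $F$ is a.s.\ exponential.

\subsection{Proof of Theorem 2}
By Lemma~5, it suffices to show that $\E X_1^2<\infty$. For $A>0$ let $\varphi(x)=2\int_0^x\min(u,A)du$. Then
\[
\varphi(X_{2:2})\ge\varphi(X_1)+\varphi(X_2)-X_1X_2,\qquad
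\varphi(S_2)\le\varphi(X_1)+\tfrac12\varphi(X_2)+X_1X_2 .
\]
All terms are integrable, and $\E X_1X_2=\E\mu^2$. So (\ref{SR}) with $n=2$ gives $\E\varphi(X_1)\le4\E\mu^2$. Now let $A\to\infty$.

\subsection{Proof of Theorem 3(i)}
Put $Z_{m,n}=X_{m:m}+\sum_{j=m+1}^nX_j/j$. For a given $n$, the equations (\ref{shift}) for all $s$ say that $Z_{m,n}\eqd S_n$ for $2\le m\le n$. Let $d$ be the number of such pairs $(m,n)$ with $n\in\mathcal N$. We may assume that $d\ge1$.

Consider i.i.d.\ samples with cdf $1-e^{-x}+ag(x)$, where $g\ne0$ is a linear combination of the functions $e^{-kx}(1-e^{-x})$, $k\ge1$. For small $a\ne0$ this law is not exponential, has finite mean, and has an entire density which is positive on $[0,\infty)$. Let $A_{ag}(z)$ be the vector with the $d$ coordinates $(\E Z_{m,n}^z-\E S_n^z)/z$. It is analytic near $z=0$. The coordinates of $A_{ag}(0)$ are
\[
\int_0^\infty(\E e^{-tS_n}-\E e^{-tZ_{m,n}})\,\frac{dt}t .
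\]
They are polynomials in $a$ without constant term. The coefficient of $a$ is $\int_0^\infty g(x)\Psi_{m,n}(x)dx$, where
\[
\Psi_{m,n}(x)=\int_0^\infty e^{-tx}\Big((1+t)\sum_{j=1}^m\Phi(n,jt)-m(1-e^{-x})^{m-1}\frac{\Phi(n,t)}{\Phi(m,t)}\Big)dt=O(1/x).
\]

As $g$ varies, these coefficient vectors span $\mathbb R^d$. Otherwise a non-trivial combination $\sum c_{m,n}\Psi_{m,n}$ is orthogonal to every $g$, and so vanishes identically. This combination is the Laplace transform of a finite sum $\sum_{k\ge0}r_k(t-k)\mathbf 1\{t>k\}$ with rational functions $r_k$. Hence $r_0,r_1,\ldots$ vanish in turn. But for the largest $m$ that occurs,
\[
r_{m-1}(t)=\pm m\sum_nc_{m,n}\Phi(n,t)/\Phi(m,t).
\]
This is not zero, because the rational functions $\Phi(n,\cdot)$ have distinct degrees.

Choose $g_1,\ldots,g_d$ whose coefficient vectors form the standard basis. For small $a$, Lemma~1 applies to the $2d$ series $A_{\pm ag_l}$. Given $(\iota,T)$, take an i.i.d.\ sequence from the law indexed by $\iota$, and multiply it by $e^T$. Then $\E Z_{m,n}^{i\tau}=\E S_n^{i\tau}$ for all real $\tau$ and all $d$ pairs, as required.

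\subsection{Proof of Theorem 3(ii)}
Fix $m\ge2$. All limits are taken as $n\to\infty$ in $\mathcal N$. The variables $\log Z_{m,n}$ and $\log S_n$ have the same law and differ by at most $\log m$. Truncating both at $\pm A$ and letting $A\to\infty$, we get
\begin{equation}\label{log}
\E\log(Z_{m,n}/S_n)=0 .
\end{equation}
From now on we use only (\ref{log}). It is unchanged when every $X_j$ is divided by $\mu$, so we may assume that $\mu=1$. The strong law and summation by parts then give $S_n/H_n\to1$ a.s. We check the hypotheses of Lemma~5.

\smallskip
(a) {\it First moments.} Let $p_j=\E(X_j/S_n)$, so that $\sum_{j\le n}p_j/j=1$. For $j<k\le n$, let $S_n'$ be $S_n$ with $X_j$ and $X_k$ interchanged. By exchangeability,
\begin{equation}\label{swap}
p_k-p_j=\frac12\Big(\frac1j-\frac1k\Big)\E\,\frac{(X_j-X_k)^2}{S_nS_n'}\ge0 .
\end{equation}
Hence $p_j\le1/(H_n-H_{j-1})$. By the lemmas of Fatou and Scheff\'e, $H_nX_j/S_n\to X_j$ in $L^1$. The variables $H_n\log(Z_{m,n}/S_n)$ tend a.s.\ to $X_{m:m}-S_m$. They are bounded in modulus by $m\sum_{j\le m}H_nX_j/S_n$, and so are uniformly integrable. Thus (\ref{log}) gives $\E X_{m:m}=\E S_m$.

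\smallskip
(b) {\it Finite variance.} Let $U=\min(X_1,X_2)$ and $H=H_n-H_2$. Then $Z_{2,n}-S_n=X_2/2-U$, and $\E U=1/2$ by (a). Since $US_2\le\frac32X_1X_2$, we have $\E(US_n)\le(3+H)/2$. Using (\ref{log}) with the inequalities $\log x\le x-1$ and $1/x\ge2/H-x/H^2$, we obtain
\[
p_2\ge2\,\E\,\frac U{S_n}\ge\frac2H-\frac{3+H}{H^2}=\frac1H-\frac3{H^2}.
\]
As $p_3\le1/H$, it follows that $H^2(p_3-p_2)\le3$. By (\ref{swap}) and Fatou's lemma, $\E(X_2-X_3)^2\le36$. Since $\mu=1$, this gives $\E X_1^2<\infty$.

\smallskip
(c) {\it Second moments.} Now let $H=H_n-H_m$ and $W_n=\sum_{j=m+1}^n(X_j-1)/j$. By (b), $W_n$ converges in $L^2$ to a limit $W$, which is orthogonal to $X_{m:m}$ and $S_m$. By (\ref{log}) and (a), the variable
\[
\Delta_n:=H^2\log\frac{H+W_n+X_{m:m}}{H+W_n+S_m}-H(X_{m:m}-S_m)
\]
has mean zero. It tends in probability to $\frac12\{(S_m+W)^2-(X_{m:m}+W)^2\}$. Furthermore, with a constant $C_m$ depending only on $m$,
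\[
|\Delta_n|\le C_m(X_{m:m}^2+S_m^2+W_n^2).
\]
When $W_n\ge-H/2$, this follows from $|\log(1+x)-x|\le x^2$ for $x\ge-1/2$. Otherwise $H<2|W_n|$, and the logarithm is bounded in modulus by $\log m$. So $(\Delta_n)$ is uniformly integrable, and $\E X_{m:m}^2=\E S_m^2$. Lemma~5 completes the proof.

\section{Concluding Remarks}

For i.i.d.\ samples satisfying the assumptions of Yanev and Chakraborty, one equation (\ref{shift}) implies exponentiality. For exchangeable sequences no finite set of these equations does so, even when the conditional densities satisfy the same assumptions. The whole sequence of Sukhatme--R\'enyi identities does not suffice either. Provided the conditional mean is finite, the characterization returns once all shifts are used for infinitely many sample sizes.

Two questions are left open. First, the characteristic function of $T$ in Lemma~1 has compact support, so $T$ has no exponential moment and our examples have $\E\mu^\theta=\infty$ for all $\theta>0$. We do not know whether the tail condition in Theorem~2 can be weakened to $\E\mu<\infty$. Second, the conditional densities in Theorem~1 are not claimed to be analytic, and we do not know whether they can be chosen entire, as they are in Theorem~3(i).

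\section*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aleksi\'c, D.G., D\v{z}ami\'c, D., Milo\v{s}evi\'c, B., Obradovi\'c, M., 2026. Extending an order-statistic characterization of the exponential distribution. arXiv:2607.13302.

Arnold, B.C., Villase\~nor, J.A., 2013. Exponential characterizations motivated by the structure of order statistics in samples of size two. Statist.\ Probab.\ Lett.\ 83, 596--601.

Chakraborty, S., Yanev, G.P., 2013. Characterization of exponential distribution through equidistribution conditions for consecutive maxima. J.\ Statist.\ Appl.\ Probab.\ 2, 237--242.

Evans, S.N., Zhou, X., 1999. Identifiability of exchangeable sequences with identically distributed partial sums. Electron.\ Commun.\ Probab.\ 4, 9--13.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol.\ II, 2nd Ed. Wiley, New York.

Milo\v{s}evi\'c, B., Obradovi\'c, M., 2016. Some characterizations of the exponential distribution based on order statistics. Appl.\ Anal.\ Discrete Math.\ 10, 394--407. arXiv:1412.5019.

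Nash, J., 1954. $C^1$ isometric imbeddings. Ann.\ of Math.\ 60, 383--396.

Newman, M., 2026. On rigidity of infinite exchangeable sequences. arXiv:2610.18992.

Yanev, G.P., Chakraborty, S., 2016. A characterization of exponential distribution and the Sukhatme--R\'enyi decomposition of exponential maxima. Statist.\ Probab.\ Lett.\ 110, 94--102. arXiv:1412.8401.

\end{document}
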